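# A Maximum Principle for Hogwild Parallel Gaussian Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An easy way to parallelize a Gibbs sampler is to divide the variables among processors and let each one resample its share using stale copies of the rest. This strategy, called Hogwild Gibbs sampling, can diverge even on a Gaussian target. Johnson, Saunderson, and Willsky [1] showed that generalized diagonal dominance of the precision matrix prevents this: however the work is divided, the process is stable and its limiting mean is correct. Johnson [2, Theorems 7.6.6 and 7.6.7] adds that each round of updates contracts a weighted max norm, so the division of work may also change over time.

This paper gives a simpler proof of that theorem, in both its fixed and time-varying forms. We run one round without noise and consider the largest magnitude $M$ that any processor ever writes. In suitable coordinates, diagonal dominance gives

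$$M\le\gamma\max\{\|\text{input}\|_\infty,\ M\},\qquad \gamma<1,$$

and the contraction follows at once. The argument uses no matrix splitting, no lifted system, no induction over the updates, and no convergence theorem for linear solvers. It also gives the explicit rate $\gamma$, removes the bound on inner iteration counts assumed in [2], and applies unchanged to exact block samples.

Section 2 reviews earlier proofs. Sections 3 and 4 recall the sampler. Sections 5 and 6.1 contain the entire proof, and Section 6.2 extends it to block samples. Section 7 bounds the variances and shows what convergence can mean for a time-varying schedule.

## 2 Related work

Johnson [2] represents two rounds of Hogwild updates, each with $q$ sweeps over $n$ variables, as one Gauss-Seidel step on a system of dimension $2qn$. The proof verifies this representation by a block matrix inversion, quotes the contraction theorem for Gauss-Seidel, and extends that theorem to weighted norms. A separate fixed-point calculation identifies the mean, and a finiteness argument handles time-varying schedules. As [2] observes, convergence also follows from the work of Frommer and Szyld [3, 4] on two-stage solvers, which treats more general splittings through the theory of H-matrices.

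The shortest earlier route we know is to specialize the analysis of asynchronous iterations by Chazan and Miranker [5], Baudet [6], and Bertsekas and Tsitsiklis [7]. One orders the updates and shows by induction that the errors stay in a box, and that each updated coordinate lies in a smaller box. The use of scalar updates in a weighted max norm, and the rate $\gamma$ for deterministic solvers, belong to this literature. Feyzmahdavian and Johansson [8] streamline related analyses using inequalities that involve a maximum over past iterates.

Examining an entry of largest magnitude is also classical. It is the usual proof of the Lévy-Desplanques and Gershgorin theorems, and a standard way to analyze a single Gauss-Seidel sweep [9]. Our step is to take that maximum over everything written in a round, including values that are later overwritten. These values are essentially the coordinates of the lifted vector in [2], but the system they satisfy never has to be constructed.

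Finally, other work on asynchronous Gibbs sampling addresses different questions. De Sa et al. [10] bound bias and mixing time for discrete models, and Terenin et al. [11] study a sampler with a Metropolis-Hastings correction.

## 3 Gaussian sampling background

The target is the Gaussian distribution on $\mathbb R^n$ with precision matrix $J\succ0$, potential vector $h$, and mean $\mu\triangleq J^{-1}h$. A Gibbs update of coordinate $i$ is the assignment

$$x_i\leftarrow\frac1{J_{ii}}\Big(h_i-\sum_{j\ne i}J_{ij}x_j\Big)+v,\qquad v\sim\mathcal N(0,1/J_{ii}),\tag{3.1}$$

where each update draws its own independent $v$.

We assume throughout that $J$ is *strictly generalized diagonally dominant*, meaning that for some entrywise positive $r\in\mathbb R^n$,

$$\gamma\triangleq\max_i\frac{1}{r_iJ_{ii}}\sum_{j\ne i}r_j|J_{ij}|<1.\tag{3.2}$$

Put $R\triangleq\operatorname{diag}(r)$ and $\|x\|_\infty^r\triangleq\|R^{-1}x\|_\infty$. Matrices carry the induced norms, so $\|T\|^r_\infty=\|R^{-1}TR\|_\infty$.

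## 4 Hogwild Gibbs model

A *schedule* specifies in advance, for each $t=0,1,\dots$, a partition $\{\mathcal I^{(t)}_1,\dots,\mathcal I^{(t)}_K\}$ of $\{1,\dots,n\}$ and integers $q(t,k)\ge1$. Round $t$, also called an *outer iteration*, produces $x^{(t+1)}$ from $x^{(t)}$ as follows.

1. Every processor takes a private copy of $x^{(t)}$.
2. Processor $k$ performs $q(t,k)$ *inner iterations* on its copy. Each one applies (3.1) to the coordinates in $\mathcal I_k^{(t)}$ in turn.
3. Each coordinate of $x^{(t+1)}$ is taken from the processor that updated it.

The initial state $x^{(0)}$ is arbitrary and independent of the noise. A schedule is *fixed* if it does not depend on $t$.

## 5 Gaussian analysis setup

We work in the coordinates $y\triangleq R^{-1}(x-\mu)$. Substituting $h=J\mu$ turns (3.1) into

$$y_i\leftarrow\sum_{j\ne i}a_{ij}y_j+\frac{v}{r_i},\qquad a_{ij}\triangleq-\frac{r_jJ_{ij}}{r_iJ_{ii}},\qquad\sum_{j\ne i}|a_{ij}|\le\gamma.\tag{5.1}$$

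An outer iteration consists of finitely many such assignments, so its output is linear in its input and its noise variables. Thus

$$y^{(t+1)}=G_t\,y^{(t)}+w^{(t)},\tag{5.2}$$

where $G_ty$ is the output from input $y$ when all noise is set to zero, and the $w^{(t)}$ are independent centered Gaussian vectors. In the original coordinates the *update matrix* is $T_t=RG_tR^{-1}$. This is the matrix called $T$ in [2], and we will not need a formula for it.

## 6 Convergence and correctness of means

### 6.1 A maximum principle and sufficient condition

**Lemma 6.1.** *For every partition and all inner iteration counts, $\|T_t\|_\infty^r=\|G_t\|_\infty\le\gamma$.*

*Proof.* Run the outer iteration from $y$ without noise, and let $M$ be the largest magnitude among the finitely many values written by its updates. Every value read is either an entry of $y$ or a written value. Applying (5.1) to an update that attains $M$ therefore gives

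$$M\le\gamma\max\{\|y\|_\infty,\ M\}.\tag{6.1}$$

Since $\gamma<1$, this rules out $M>\|y\|_\infty$, and so $M\le\gamma\|y\|_\infty$. Every entry of $G_ty$ is a written value, so $\|G_ty\|_\infty\le\gamma\|y\|_\infty$. □

Summing a geometric series now gives Theorem 7.6.6 of [2], together with the correctness of the mean.

**Theorem 6.2.** *If $J$ is strictly generalized diagonally dominant, then for every fixed schedule the update matrix satisfies $\|T\|^r_\infty\le\gamma<1$, and $x^{(t)}$ converges in distribution to a Gaussian with mean $J^{-1}h$. The limit does not depend on $x^{(0)}$.*

*Proof.* The norm bound is Lemma 6.1. For a fixed schedule, $G\triangleq G_t$ and $W\triangleq\operatorname{Cov}(w^{(t)})$ do not depend on $t$, and (5.2) gives

$$y^{(t)}-G^ty^{(0)}\sim\mathcal N\Big(0,\ \sum_{s=0}^{t-1}G^sW(G^s)^{\mathsf T}\Big).$$

Each row of $G^s$ has absolute sum at most $\gamma^s$. Hence $G^ty^{(0)}\to0$, and the entries of the $s$th summand have magnitude at most $\gamma^{2s}\max_{i,j}|W_{ij}|$. The series therefore converges to a matrix $V$, and $x^{(t)}=\mu+Ry^{(t)}$ converges in distribution to $\mathcal N(\mu,RVR)$. □

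For time-varying schedules, Theorem 7.6.7 of [2] establishes convergence in the sense that the set $\mathcal T$ of possible update matrices has joint spectral radius

$$\rho(\mathcal T)\triangleq\lim_{\ell\to\infty}\ \sup_{T_1,\dots,T_\ell\in\mathcal T}\big(\|T_1\cdots T_\ell\|_\infty^r\big)^{1/\ell}$$

less than one. Example 7.2 shows that convergence in distribution can fail in this setting. We let $\mathcal T$ include all partitions and all inner iteration counts, with no upper bound on the counts.

**Theorem 6.3.** *If $J$ is strictly generalized diagonally dominant, then $\rho(\mathcal T)\le\gamma<1$. Under any schedule, two runs $x^{(t)}$ and $\tilde x^{(t)}$ driven by the same noise satisfy*

$$\|x^{(t)}-\tilde x^{(t)}\|_\infty^r\le\gamma^t\,\|x^{(0)}-\tilde x^{(0)}\|_\infty^r,\tag{6.2}$$

*and if $x^{(0)}$ has a finite mean, then*

$$\|\mathbb E x^{(t)}-\mu\|_\infty^r\le\gamma^t\,\|\mathbb Ex^{(0)}-\mu\|_\infty^r.\tag{6.3}$$

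*Proof.* By Lemma 6.1, any product of $\ell$ matrices in $\mathcal T$ has norm at most $\gamma^\ell$. By (5.2), outer iteration $t$ multiplies both $x^{(t)}-\tilde x^{(t)}$ and $\mathbb Ex^{(t)}-\mu$ by $T_t$. □

This completes the proof. Lemma 6.1 takes the place of the closed form for $T$, the lifting, and the Gauss-Seidel results in [2] (Propositions 7.6.2 and 7.6.3, Lemma 7.6.4, and Corollary 7.6.5). Centering at $\mu$ takes the place of the fixed-point calculation, and the uniform constant $\gamma$ takes the place of the finiteness argument.

The box induction of [5–7] is already short, so the saving relative to it is smaller. Inequality (6.1) examines a single update, with no ordering of the updates and no invariant to maintain. The next subsection shows a case where this difference matters.

### 6.2 Exact local block samples

Suppose a processor draws its whole block $\mathcal I$ from the exact conditional distribution given the stale values outside $\mathcal I$. The draw is the conditional mean $m$ plus independent centered Gaussian noise, where

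$$J_{\mathcal I\mathcal I}\,m=h_{\mathcal I}-J_{\mathcal I\mathcal I^c}\,x_{\mathcal I^c}.$$

Setting $u_i\triangleq(m_i-\mu_i)/r_i$, this nonsingular system becomes

$$u_i=\sum_{j\in\mathcal I\setminus\{i\}}a_{ij}u_j+\sum_{j\notin\mathcal I}a_{ij}y_j\qquad(i\in\mathcal I).\tag{6.4}$$

The $u_i$ depend on one another, so an induction over scalar updates has no first step. The maximum principle does not need one.

**Proposition 6.4.** *Lemma 6.1 and Theorems 6.2 and 6.3 remain true if the schedule has some or all processors draw exact block samples.*

*Proof.* The vector $u$ is linear in $y$, so (5.2) still holds. Count the $u_i$ among the written values. By (6.4), each is a combination of entries of $y$ and written values, with coefficients of absolute sum at most $\gamma$. Thus (6.1) holds, and the rest of the proofs are unchanged. □

## 7 Variances

The same maximum, taken over standard deviations, shows that noise cannot accumulate under any schedule.

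**Proposition 7.1.** *Let $\sigma^2\triangleq\max_j 1/(r_j^2J_{jj})$. For the sampler of Section 4 with any schedule and a deterministic initial state,*

$$\operatorname{Var}\big(x_i^{(t)}\big)\le\frac{r_i^2\sigma^2}{1-\gamma^2}\qquad\text{for all }i\text{ and }t.$$

*Proof.* The case $t=0$ is trivial. For $t\ge1$, let $M$ be the largest standard deviation of a value written by (5.1) in the first $t$ outer iterations. Every value read has standard deviation at most $M$, so by the triangle inequality the sum over $j$ in (5.1) has standard deviation at most $\gamma M$. The new noise is independent of that sum. Hence $M^2\le\gamma^2M^2+\sigma^2$, and the claim follows from $x_i=\mu_i+r_iy_i$. □

The next example shows that our constants cannot be improved in general, and that the covariance need not converge when the schedule varies.

**Example 7.2.** Let $0<a<1$, $h=0$, $r=(1,1,1)$, and $q(t,k)=1$, with

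$$J=\begin{pmatrix}1&-a&0\\-a&1&0\\0&0&1\end{pmatrix},\qquad \mathcal P=\{\{1\},\{2,3\}\},\qquad\mathcal Q=\{\{1,2\},\{3\}\}.$$

Then $\gamma=a$ and $\sigma=1$. Under the partition $\mathcal P$, an outer iteration sends $(x_1,x_2)$ to $(ax_2+v_1,\ ax_1+v_2)$. Its update matrix has spectral radius $a$, and from a deterministic start the variances of $x_1$ and $x_2$ tend to $s\triangleq1/(1-a^2)$. These match the bounds in Theorem 6.3 and Proposition 7.1.

Now start from $\mathcal N(0,J^{-1})$ and alternate between $\mathcal Q$ and $\mathcal P$. Both $x_1$ and $x_2$ keep variance $s$, since $a^2s+1=s$. An iteration under $\mathcal Q$ sets their covariance to $as$, and an iteration under $\mathcal P$ multiplies it by $a^2$. The iterates are therefore Gaussian with $\operatorname{Cov}(x_1,x_2)$ alternating between $as$ and $a^3s$, so they have no limiting distribution.

## 8 Summary

We have derived the stability theorem for Gaussian Hogwild Gibbs sampling from one inequality for the largest value written in an outer iteration. Under strict generalized diagonal dominance, (1) every outer iteration contracts by the factor $\gamma$ (Lemma 6.1); (2) fixed schedules converge to a Gaussian with the correct mean (Theorem 6.2); (3) arbitrary schedules forget their initial state, approach the correct mean geometrically, and have bounded variances (Theorem 6.3 and Proposition 7.1); and (4) the same convergence proof covers exact block samples (Proposition 6.4).
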